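\documentclass[11pt,a4paper]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbf 1}

\begin{document}

\begin{center}
{\LARGE Extremal scheduling policies in redundancy systems\\[1ex] with general topology}\\[3ex]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We compare two-level policies $\Pi_1$-$\Pi_2$ in systems with cancel-on-complete redundancy. Here $\Pi_1$ divides each server among the job classes, and $\Pi_2$ is a non-idling, size-unaware order of service that does not preempt within a class. We prove the following. (i) With i.i.d.\ New-Better-than-Used (NBU) copies and any preemptive priority policy $\Pi_1$, FCFS is stochastically the worst choice of $\Pi_2$, for all classes and times simultaneously. This holds for any number of servers, any topology and any arrival process independent of the sizes. In particular, random order of service (ROS) is at least as good as FCFS. This proves a conjecture of Anton, Righter and Verloop, who treated two servers with idling allowed. (ii) For positive sizes of finite mean, this class-by-class ordering of ROS and FCFS holds in all systems if and only if the sizes are NBU (i.i.d.\ copies), respectively deterministic (identical copies). (iii) Fix any topology with Poisson arrivals in which dedicated traffic is present and loads each server below capacity. For i.i.d.\ copies $X,X'$ of unit mean and finite variance, most-redundant-first with FCFS minimizes the mean number of jobs among two-level policies up to a factor $1+O(g)$, as $g=\E\min(X,X')\to0$. We also show that three further conjectures of the same authors fail for the mean number of jobs.
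\end{abstract}

\noindent\textit{Key words:} redundancy, scheduling, stochastic comparison.

\section{Introduction}

In a cancel-on-complete redundancy system, a job places a copy at each of its compatible servers and leaves when one of them is finished. The work done on the other copies is lost. Whether it pays to run several copies together depends on the service time distribution, and how often they run together depends on the scheduling policy.

Anton, Righter and Verloop \cite{ARV} studied this question through two-level policies $\Pi_1$-$\Pi_2$. The first level ranks the job classes, for instance by Least-Redundant-First (LRF) or Most-Redundant-First (MRF). The second level orders the jobs of a class, for instance by First-Come-First-Served (FCFS) or Random-Order-of-Service (ROS). FCFS makes all the servers of a class work on the same job. One expects this to be harmful when service times are New-Better-than-Used (NBU), and helpful when they are New-Worse-than-Used (NWU).

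The NBU comparison in \cite{ARV} is limited to two servers, and the comparison of MRF with LRF for highly variable service times is limited to one family of topologies. In this paper we obtain both comparisons for general topologies, and we examine which service time distributions they require.

\subsection{Related work}

Koole and Righter \cite{KR} proved that full replication is optimal for a single class with NWU service times. For NBU service times, avoiding replication is optimal with two homogeneous servers \cite{KR} and in saturated systems \cite{KRW,SLR}. Sun et al.\ \cite{SKS} give nearly optimal replication policies for both kinds of distribution. For overlapping classes with exponential i.i.d.\ copies, single-level FCFS has a product-form distribution \cite{G16,BC}, and LRF is optimal in nested systems \cite{G17}. For stability under single-level policies we refer to \cite{AAJV,RBB}.

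The closest work is \cite{ARV}, whose statements we cite by their arXiv numbers. For i.i.d.\ copies it contains the following results.
\begin{itemize}
\item For exponential service times, LRF-$\Pi_2$ is optimal in nested systems (Proposition~2).
\item For NWU service times, FCFS is the best second-level policy (Proposition~3). For a scaled Bernoulli mixture of an NWU distribution, MRF-FCFS beats LRF-FCFS in the extended $W$-model as the variability grows (Proposition~5).
\item For NBU service times in the two-server $W$-model, a selection by ROS is better than a selection by FCFS, provided that the policy may idle (Corollary~8). Corollary~15 states the same for identical copies.
\end{itemize}
The authors explain why their interchange argument for the last item needs idling and breaks down with a third server. They pose the comparison for non-idling policies and general topologies as Conjecture~9, and formulate four other conjectures.

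\subsection{Contributions}

Our main result, Theorem~\ref{thm:main}, bounds a system with an arbitrary second-level policy by FCFS systems. For NBU service times it shows that FCFS is the worst second-level policy, which proves Conjecture~9 of \cite{ARV}. It gives more than was conjectured. ROS may be replaced by any non-idling, non-preemptive rule, even one that observes the whole system. The ordering holds jointly for all classes and times. Arrivals need not be Poisson, capacities may vary in time, and the first level may be any monotone allocation, such as longest-class-first.

Theorem~\ref{thm:converse} shows that the NBU assumption is necessary for this ordering, and that with identical copies only deterministic sizes have it. Theorem~\ref{thm:mrf} extends the result of \cite{ARV} on MRF to all topologies, and requires neither the NWU property nor the scaled Bernoulli form. Propositions~\ref{prop:lrf} and~\ref{prop:single} give counterexamples to the remaining conjectures. Table~\ref{tab} is a summary.

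\begin{table}[t]
\centering\small
\caption{Results and their relation to \cite{ARV}. The last three rows concern the mean number of jobs under Poisson arrivals, for sizes of unit mean and finite variance.}
\label{tab}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{4.3cm}|p{6.5cm}|p{3.6cm}|}
\hline
\textbf{Copies} & \textbf{Result} & \textbf{Relation to \cite{ARV}}\\
\hline\hline
I.i.d., NBU & FCFS is the worst $\Pi_2$, in any topology (Cor.~\ref{cor:nbu}) & Proves Conj.~9\\
\hline
I.i.d.\ and not NBU, or identical and not deterministic & ROS need not be below FCFS class by class (Thm.~\ref{thm:converse}) & Conj.~16 fails for this order\\
\hline
I.i.d., $\E\min(X,X')\to0$ & MRF-FCFS is an asymptotically optimal two-level policy, in any topology with dedicated traffic (Thm.~\ref{thm:mrf}) & Extends Prop.~5\\
\hline
I.i.d.\ or identical, $\mathrm{Var}X\ne1$ & MRF can beat LRF (Prop.~\ref{prop:lrf}) & Conj.~10 and 17 fail\\
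\hline
I.i.d., exponential & Single-level ROS can beat FCFS (Prop.~\ref{prop:single}) & Conj.~4 fails\\
\hline
\end{tabular}
\end{table}

As in \cite{KR,ARV}, the proof of Theorem~\ref{thm:main} couples a used service time with a new one. The difference is that we never match the jobs of one system with those of the other. After each departure we redraw the remaining sizes in the class concerned, and we index the draws by the number of departures of that class. Two systems that are level in a class then use the same random variables, so no interchange and no idling is needed. Redrawing residual lifetimes is a familiar device for generalized semi-Markov processes. Sample-path comparisons under monotone service rates are also well established; see \cite{BP,VAB}.

\section{Model description}

There are $K$ servers, $S=\{1,\dots,K\}$, and a set $\mathcal C$ of classes, each a non-empty subset of $S$. A class-$c$ job has one copy at each $s\in c$, and all its copies are removed when one completes. A class is \emph{dedicated} if $|c|=1$ and \emph{redundant} otherwise. The topology is \emph{nested} if any two classes are disjoint or ordered by inclusion. The $N$-model has classes $\{2\}$ and $\{1,2\}$, and the $M$-model has classes $\{1,2\}$ and $\{2,3\}$. The extended $W$-model has the $K$ dedicated classes and the class $S$.

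Arrivals are independent of the sizes, and finitely many occur in a bounded interval. No service is given before time $0$. Copies are \emph{independent} if all sizes are independent, those of class $c$ at server $s$ having a distribution $F_{c,s}$. They are \emph{i.i.d.} if moreover $F_{c,s}=F$. They are \emph{identical} if each job draws a single size from $F$, independently of the other jobs. We write $X,X'$ for independent samples from $F$, and $\bar F=1-F$. Unless stated otherwise, size distributions live on $(0,\infty)$.

Let $N_c^\pi(t)$ be the number of class-$c$ jobs at time $t$ under policy $\pi$, let $\vec N^\pi(t)$ be the vector of these numbers, and let $N^\pi(t)$ be their sum. A two-level policy has the following components.
\begin{itemize}
\item The first-level policy $\Pi_1$ specifies the rate $r_{c,s}(t,\vec n)\ge0$ at which server $s\in c$ works on class $c$ when $\vec N(t)=\vec n$. The rate is piecewise constant and right-continuous in $t$, and is zero if $n_c=0$. Interrupted work is resumed.
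\item The second-level policy $\Pi_2$ selects a class-$c$ job whenever server $s$ gives positive rate to class $c$ and holds no job of that class. The server \emph{holds} this job until it departs, and gives its copy the whole rate $r_{c,s}$. A selection may use the observed past of the entire system and independent randomization, but has no other information on the sizes.
\end{itemize}
Thus second-level policies never idle and never preempt within a class. FCFS selects the oldest job of the class, LCFS the youngest, and ROS a uniformly chosen one, independently at each selection.

\begin{definition}
The policy $\Pi_1$ is monotone if, for all $c$, $s\in c$ and $t$,
\begin{equation}\label{eq:mono}
r_{c,s}(t,\vec n)\ge r_{c,s}(t,\vec n')\qquad\text{whenever }\vec n\le\vec n'\text{ and }n_c=n'_c .
\end{equation}
\end{definition}

Every strict preemptive priority policy is monotone, even if the servers rank the classes differently. Indeed, $r_{c,s}$ then equals the capacity $\mu_s$ if class $c$ is present and all classes ranked above it at $s$ are absent, and is zero otherwise. This covers LRF and MRF, which rank by increasing and decreasing $|c|$. Longest-class-first with fixed tie-breaking is monotone too, as is the proportional rule $r_{c,s}=\mu_sn_c/\sum_{c'\ni s}n_{c'}$. In all these examples $\mu_s$ may depend on $t$.

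\begin{definition}
We write $\{\vec N(t)\}\le_{st}\{\vec N'(t)\}$ if the processes can be coupled so that, almost surely, $N_c(t)\le N'_c(t)$ for all $c$ and all $t\ge0$.
\end{definition}

\begin{definition}
The distribution $F$ is NBU if $\bar F(a+x)\le\bar F(a)\bar F(x)$ for all $a,x\ge0$. It is NWU if the reverse inequality holds for all $a,x\ge0$.
\end{definition}

By the \emph{Poisson model} we mean the setting of \cite{ARV}, started empty. The classes arrive as independent Poisson processes with rates $\lambda_c>0$, whose sum is $\lambda$, and the servers have constant capacities $\mu_s>0$, so that $\sum_{c\ni s}r_{c,s}\le\mu_s$. In this model the mean number of jobs is
\[
\bar N^\pi=\limsup_{T\to\infty}\frac1T\int_0^T\E N^\pi(t)\,dt .
\]

\section{Stochastic comparison results}

We first compare second-level policies (Section~\ref{sec:second}) and then first-level policies (Section~\ref{sec:first}). The longer proofs are in Appendix~A.

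\subsection{Comparison of second-level policies}\label{sec:second}

\subsubsection{Independent copies and general service times}

Under FCFS, a class-$c$ departure leaves every server of $c$ with a new copy. Under another policy some servers may keep a used one. The following theorem turns a comparison of used and new copies into a comparison of the two systems.

\begin{theorem}\label{thm:main}
Consider a redundancy system with a general topology, independent copies with distributions $F_{c,s}$, a monotone policy $\Pi_1$ and any second-level policy $\Pi_2$. Let $\vec M(t)$ count the jobs in the system with the same arrivals, policy $\Pi_1$-FCFS, and independent copies with distributions $G_{c,s}$ on $(0,\infty)$.
\begin{itemize}
\item[(a)] If $\bar F_{c,s}(a+x)\le\bar F_{c,s}(a)\bar G_{c,s}(x)$ for all $c$, $s\in c$ and $a,x\ge0$, then
$\{\vec N^{\Pi_1\text{-}\Pi_2}(t)\}\le_{st}\{\vec M(t)\}$.
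\item[(b)] If $\bar F_{c,s}(a+x)\ge\bar F_{c,s}(a)\bar G_{c,s}(x)$ for all $c$, $s\in c$ and $a,x\ge0$, then
$\{\vec M(t)\}\le_{st}\{\vec N^{\Pi_1\text{-}\Pi_2}(t)\}$.
\end{itemize}
\end{theorem}

For example, if the failure rate of $F$ stays between two positive constants, the system lies between the two exponential FCFS systems with these rates. The choice $G_{c,s}=F_{c,s}$ gives the next statement.

\begin{corollary}\label{cor:nbu}
Consider a general topology, independent NBU copies and a monotone policy $\Pi_1$. For every second-level policy $\Pi_2$, and in particular for ROS,
\[
\{\vec N^{\Pi_1\text{-}\Pi_2}(t)\}\le_{st}\{\vec N^{\Pi_1\text{-}\mathrm{FCFS}}(t)\}.
\]
For NWU copies the ordering is reversed.
\end{corollary}

The NBU statement contains Conjecture~9 of \cite{ARV}. For priority policies and i.i.d.\ copies, the NWU statement is their Proposition~3.

\subsubsection{Other distributions and identical copies}

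We next show that the comparison of ROS with FCFS cannot be extended to further distributions, even in small nested systems.

\begin{theorem}\label{thm:converse}
Let $F$ have finite mean. Assume that either
\begin{itemize}
\item[(a)] copies are i.i.d., $F$ is not NBU, and $K=2$; or
\item[(b)] copies are identical, $F$ is not a point mass, and $K=3$.
\end{itemize}
Then there is a Poisson extended $W$-model with $K$ servers of unit capacity in which
$\{\vec N^{\mathrm{LRF}\text{-}\mathrm{ROS}}(t)\}\le_{st}\{\vec N^{\mathrm{LRF}\text{-}\mathrm{FCFS}}(t)\}$
does not hold.
\end{theorem}

Deterministic copies are both identical and i.i.d., and they are NBU. Hence ROS is below FCFS in every system with monotone $\Pi_1$ exactly when $F$ is NBU, for i.i.d.\ copies, and exactly when $F$ is deterministic, for identical copies.

Conjecture~16 of \cite{ARV} says that ROS outperforms FCFS for identical copies, in a sense left unspecified. Part (b) rules out the class-by-class stochastic order. It does not decide the comparison of stationary means. The mechanism is that a job which one server failed to finish is likely to be large. FCFS passes this job to the next available server, which may be the only one with time to finish it.

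\subsection{Comparison of first-level policies}\label{sec:first}

In this section we consider the Poisson model with $\E X=1$ and finite variance. Put
\[
m=\tfrac12\E X^2,\qquad g=\E\min(X,X'),\qquad \rho_s=\lambda_{\{s\}}/\mu_s ,
\]
where $\lambda_{\{s\}}=0$ if $\{s\}\notin\mathcal C$. We assume that $\rho_s<1$ for all $s$.

\subsubsection{I.I.D.\ copies and highly variable service times}

In order to include the scaled Bernoulli distributions of \cite{RBB,ARV}, we here allow an atom at zero. A copy of size zero completes on entering service. By the Pollaczek--Khinchine formula, the dedicated classes on their own would have mean number of jobs
\[
L=\sum_{s\in S}\Big(\rho_s+\frac{m\rho_s^2}{1-\rho_s}\Big).
\]
Under MRF and LRF, ties are broken by a fixed order of the classes, common to all servers.

\begin{theorem}\label{thm:mrf}
Consider a general topology with i.i.d.\ copies. There are constants $C,g_0>0$, depending only on the topology, the arrival rates and the capacities, such that the following hold.
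\begin{itemize}
\item[(a)] Every two-level policy $\pi$ has $\bar N^\pi\ge L$.
\item[(b)] If $g\le g_0$, then $\bar N^{\mathrm{MRF}\text{-}\mathrm{FCFS}}\le L+Cgm$. If in addition there is a dedicated class, then $\bar N^{\mathrm{MRF}\text{-}\mathrm{FCFS}}\le(1+Cg)L$.
\item[(c)] For every redundant class $c$ and every $\Pi_2$,
\[
\bar N^{\mathrm{LRF}\text{-}\Pi_2}\ge L+\lambda_c\int_0^\infty\prod_{s\in c}\big(\rho_s\,\E(X-\mu_sx)^+\big)\,dx .
\]
\end{itemize}
\end{theorem}

Like the proof of \cite[Proposition~5]{ARV}, ours uses the $M/G/1$ priority formula for MRF and the blocking by dedicated jobs for LRF. The general topology is handled by a bounding system in which all copies of a job run simultaneously.

\begin{corollary}\label{cor:families}
Consider i.i.d.\ copies and any topology in which some redundant class has dedicated traffic at each of its servers.
\begin{itemize}
\item[(a)] Let $X=Y/q$ with probability $q$ and $X=0$ otherwise, where $Y\ge0$ is any fixed variable of unit mean and finite variance. As $q\to0$, we have $\bar N^{\mathrm{MRF}\text{-}\mathrm{FCFS}}=L+O(1)$, while $\bar N^{\mathrm{LRF}\text{-}\Pi_2}\ge L+\delta/q$ for a constant $\delta>0$.
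\item[(b)] Let $X$ be Weibull with shape $\alpha$. Then $\bar N^{\mathrm{LRF}\text{-}\Pi_2}-\bar N^{\mathrm{MRF}\text{-}\mathrm{FCFS}}\to\infty$ as $\alpha\to0$.
\end{itemize}
\end{corollary}

\noindent\textit{Proof:}
(a) Here $g=q\,\E\min(Y,Y')$, with $Y'$ an independent copy of $Y$, and $m=\E Y^2/(2q)$. So $gm$ is constant. Since $\E(X-x)^+=\E(Y-qx)^+$, the integral in Theorem~\ref{thm:mrf}(c) is a positive constant divided by $q$.

(b) With $k=1/\alpha$ we have $\bar F(x)=\exp(-(\Gamma(k+1)x)^{1/k})$. Thus $g=2^{-k}$ and $2m=\Gamma(2k+1)/\Gamma(k+1)^2$, and Stirling's formula gives $(gm)^{1/k}\to2$. For $x_k=(0.9k)^k/\Gamma(k+1)$, a change of variables gives
\[
\E(X-x_k)^+=\int_{0.9k}^\infty\frac{z^{k-1}e^{-z}}{\Gamma(k)}\,dz\to1 .
\]
The integral in Theorem~\ref{thm:mrf}(c) is therefore at least a positive constant times $x_k$, and $x_k^{1/k}\to0.9e>2$. \qed
\medskip

The condition $g\to0$ is also necessary for MRF-FCFS to be asymptotically optimal in all these systems. In particular, it cannot be replaced by a diverging variance.

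\begin{example}
Fix $\gamma\in(0,1]$. Take the $N$-model with unit capacities, $\lambda_{\{1,2\}}=1/2$ and $\lambda_{\{2\}}=1-\gamma/4$, and suppose that $g\ge\gamma$. Under MRF-FCFS the system is an $M/G/1$ priority queue with load $1-\gamma/4+g/2>1$, so its mean is infinite. Under LRF-FCFS each class is bounded by a stable $M/G/1$ queue at a server of its own, so the mean is finite. This can happen for NWU sizes of arbitrarily large variance. Mix an exponential of mean $\varepsilon^{-2}$, with weight $\varepsilon^3$, and an exponential of mean $(1-\varepsilon)/(1-\varepsilon^3)$. Then $m\ge1/\varepsilon$, while $g\to1/2$ as $\varepsilon\to0$.
\end{example}

\subsubsection{LRF beyond exponential service times}

Conjectures~10 and~17 of \cite{ARV} say that LRF outperforms MRF in nested systems, for i.i.d.\ NBU copies and for identical copies respectively. Both fail for the mean when one server is much slower than the other.

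\begin{proposition}\label{prop:lrf}
Consider the $N$-model with $\vec\mu=(\varepsilon,1)$, $\lambda_{\{2\}}=u$, $\lambda_{\{1,2\}}=v$ and $u+v<1$. Let the sizes be positive, let copies be i.i.d.\ or identical, and let $\Pi_2$ be FCFS, LCFS or ROS. Then
\[
\lim_{\varepsilon\to0}\big(\bar N^{\mathrm{LRF}\text{-}\Pi_2}-\bar N^{\mathrm{MRF}\text{-}\Pi_2}\big)=\frac{(1-m)\,uv\,(u-v)}{(1-u)(1-v)} .
\]
Hence, whenever $m\neq1$, MRF is strictly better than LRF in some $N$-model.
\end{proposition}

Integrating the NBU inequality over $a,x\ge0$ gives $m\le1$. By right-continuity, $m=1$ forces $\bar F(a+x)=\bar F(a)\bar F(x)$ for all $a,x$. The NWU case is symmetric. So, among NBU and NWU distributions on $(0,\infty)$ with finite variance, the optimality of LRF in all nested systems with i.i.d.\ copies \cite{G17,ARV} characterizes the exponential distribution.

\section{Stability condition}

Call a system stable if the family $\{N(t):t\ge0\}$ is tight. By Corollary~\ref{cor:nbu}, a system with independent NBU copies and monotone $\Pi_1$ is stable under every second-level policy as soon as it is stable under FCFS. For MRF in nested systems this gives an explicit condition. Let
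\begin{equation}\label{eq:U}
U_c=\min_{s\in c}X_s/\mu_s ,
\end{equation}
with $X_s$ i.i.d.\ samples from $F$. This is the service time of a job whose copies all run together.

\begin{corollary}
Consider a nested Poisson model with i.i.d.\ NBU copies. If $\sum_{c\ni s}\lambda_c\E U_c<1$ for all $s$, then MRF-$\Pi_2$ is stable for every $\Pi_2$. If one of these sums exceeds $1$, then MRF-FCFS is unstable.
\end{corollary}

\noindent\textit{Proof:}
The classes containing $s$ form a chain. Under MRF, each of them has all its servers when no larger class of the chain is present, and none otherwise. Under MRF-FCFS the chain is therefore an $M/G/1$ priority queue with service times $U_c$ and load $\sum_{c\ni s}\lambda_c\E U_c$. This gives both claims for FCFS, and Corollary~\ref{cor:nbu} extends the first to every $\Pi_2$. \qed

\section{Redundancy-oblivious scheduling}

Under a single-level policy, a free server selects among all its copies regardless of class, and keeps the selected job until it departs. Conjecture~4 of \cite{ARV} says that FCFS is the best such policy for i.i.d.\ NWU copies. For the mean number of jobs, and hence for the stochastic order, this fails already with exponential sizes. The proof is in Appendix~B.

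\begin{proposition}\label{prop:single}
Consider the Poisson $M$-model with i.i.d.\ exponential copies of unit mean, $\vec\mu=(\nu,1,1)$, $\lambda_{\{1,2\}}=\nu$ and $\lambda_{\{2,3\}}=1/2$. Under the single-level policies,
\[
\bar N^{\mathrm{FCFS}}\ge\tfrac{23}{21}\,\nu\qquad\text{and}\qquad\bar N^{\mathrm{ROS}}\le\nu+o(\nu)\quad\text{as }\nu\to\infty .
\]
\end{proposition}

In this example class $\{1,2\}$ contains almost all the jobs, but its jobs are not much older than those of class $\{2,3\}$. ROS therefore gives it almost all of the shared server, and FCFS does not.

\section{Conclusions}

For independent copies and a monotone first level, FCFS is an extremal second-level policy in every topology: the worst for NBU sizes and the best for NWU sizes. Its class-by-class comparison with ROS characterizes the NBU property, and carries over to identical copies only for deterministic sizes. At the first level, the asymptotic optimality of MRF-FCFS is governed by $\E\min(X,X')$ rather than by the variance. We leave open which second-level policy is best for NBU sizes, and whether $\Pi_1$-ROS always has a stationary mean no larger than that of $\Pi_1$-FCFS in the Poisson model with identical copies.

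\section*{Appendix}

\subsection*{A: Proofs of Section 3}

We begin with the construction used for Theorem~\ref{thm:main}. We condition on the arrivals and on the randomization of $\Pi_2$, and write $D_c(t)$ for the number of class-$c$ departures in $[0,t]$. For $\bar F(a)>0$ and $u\in(0,1)$, let
\[
Q_F(a,u)=\inf\{x\ge0:\bar F(a+x)\le u\bar F(a)\}\in(0,\infty).
\]
If $\xi$ is uniform on $(0,1)$, then $\Prob(Q_F(a,\xi)>x)=\bar F(a+x)/\bar F(a)$.

\medskip
\noindent\textbf{The clock construction.}
Let $\xi_{c,j,s}$, for $c\in\mathcal C$, $j\ge0$ and $s\in c$, be independent uniform variables. Let $a_{c,s}$ be the work received by the class-$c$ copy held by server $s$, with $a_{c,s}=0$ if there is none. Each pair $(c,s)$ has a clock, which runs down at rate $r_{c,s}(t,\vec N(t))$. When it reaches zero, the held copy completes. At time $0$, and after the removals at each class-$c$ departure instant $t$, \emph{all} clocks of class $c$ are set to
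\begin{equation}\label{eq:clock}
x_{c,j,s}=Q_{F_{c,s}}(a_{c,s},\xi_{c,j,s}),\qquad j=D_c(t).
\end{equation}
Several jobs may leave at once, in which case some values of $j$ are skipped.

\begin{lemma}\label{lem:clock}
The departure processes in the clock construction have the same joint law as those of the system under $\Pi_1$-$\Pi_2$.
\end{lemma}

\noindent\textit{Proof:}
Selections do not use unobserved sizes. We may therefore generate the original system by giving each pair $(c,s)$ its own i.i.d.\ sequence of sizes, used in the order in which $s$ selects class-$c$ jobs. In that system, let $R_{c,s}$ be the remaining size of the held copy, or the next size of the sequence if no copy is held. In the clock construction, let $R_{c,s}$ be the clock reading.

Let $\tau_0=0$, and let $\tau_1<\tau_2<\cdots$ be the departure instants of all classes together. The \emph{history} at $\tau_k$ consists of $\tau_1,\dots,\tau_k$ and the sets of pairs that complete a copy at these instants. It determines the selections made so far and all $a_{c,s}$. We claim that in both constructions, given the history at $\tau_k<\infty$, the variables $R_{c,s}$ are independent with tails
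\begin{equation}\label{eq:tail}
\bar F_{c,s}(a_{c,s}+x)/\bar F_{c,s}(a_{c,s}).
\end{equation}

This holds for $k=0$. Assume it for $k$. Until the next departure, the evolution is a function of the history, the same in both constructions. In this evolution a pair $i$ receives an amount of work $w_i(t)$ during $[\tau_k,t]$. The function $w_i$ is continuous, and all this work goes to a single copy because $\Pi_2$ is non-preemptive. Put $T_i=\inf\{t:w_i(t)\ge R_i\}$. Then $\tau_{k+1}=\min_iT_i$, and the completing pairs form the set $I$ of minimizers. So $(\tau_{k+1},I)$ has the same conditional law in both constructions.

Given $\tau_{k+1}=t<\infty$ and $I$, the only information about a pair $i\notin I$ is that $R_i>w_i(t)$. The variables $R_i-w_i(t)$, $i\notin I$, are thus independent, with tails \eqref{eq:tail} for the updated attained work. Each construction now replaces the variables of a set of pairs which is determined by the history and contains all pairs whose job has left. The replacements are independent of the past and have tails \eqref{eq:tail}. For the clocks, this is because $D_c$ has just increased, so that the $\xi_{c,j,s}$ in \eqref{eq:clock} have not been used. This proves the claim for $k+1$.

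By induction the histories have the same law. As finitely many departures occur in bounded time, the lemma follows. \qed

\begin{lemma}\label{lem:compare}
Consider two clock systems with the same arrivals and the same monotone $\Pi_1$, and with positive clock settings $x_{c,j,s}$ and $x'_{c,j,s}$. Suppose that $x_{c,j,s}\le x'_{c,j,s}$ whenever both are defined, and that in the primed system no two jobs of one class leave simultaneously. Then $\vec N(t)\le\vec N'(t)$ for all $t$.
\end{lemma}

\noindent\textit{Proof:}
Otherwise there is a first time $t>0$ at which $D_c(t)<D'_c(t)$ for some $c$. Then $D'_c$ jumps at $t$, say from $j$ to $j+1$. Let $b<t$ be the time at which $D'_c$ became equal to $j$, with $b=0$ if $j=0$. For $u\in[b,t)$,
\[
j=D'_c(u)\le D_c(u)\le D_c(t)\le j .
\]
Hence $D_c=j$ on $[b,t]$. So the unprimed clocks $x_{c,j,s}$ were set no later than $b$, and none of them has reached zero by time $t$.

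On $[b,t)$ we have $N_c=N'_c$ and $\vec N\le\vec N'$. Let $s$ be a server that completes the class-$c$ job at time $t$ in the primed system. By \eqref{eq:mono},
\[
\int_b^tr_{c,s}(u,\vec N(u))\,du\ \ge\ \int_b^tr_{c,s}(u,\vec N'(u))\,du\ =\ x'_{c,j,s}\ \ge\ x_{c,j,s}.
\]
The unprimed clock of $(c,s)$ has therefore reached zero by time $t$, a contradiction. \qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}:}
By Lemma~\ref{lem:clock} we may build both systems from the same variables $\xi_{c,j,s}$. Under FCFS only the oldest job of a class is ever held. So jobs of one class leave one at a time, all $a_{c,s}$ vanish after a class-$c$ departure, and the clocks of $\vec M$ are set to $Q_{G_{c,s}}(0,\xi_{c,j,s})$.

(a) If $\bar G_{c,s}(x)\le u$, then $\bar F_{c,s}(a+x)\le u\bar F_{c,s}(a)$. Thus $Q_{F_{c,s}}(a,u)\le Q_{G_{c,s}}(0,u)$ for all admissible $a$ and $u$. Apply Lemma~\ref{lem:compare} with $\vec M$ as the primed system.

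(b) In the same way, $Q_{G_{c,s}}(0,u)\le Q_{F_{c,s}}(a,u)$. For $x>0$, letting $\varepsilon\downarrow0$ in $\bar F_{c,s}(x)\ge\bar F_{c,s}(x-\varepsilon)\bar G_{c,s}(\varepsilon)$ shows that $F_{c,s}$ has no atoms. In the proof of Lemma~\ref{lem:clock}, $T_i=t<\infty$ implies $R_i=w_i(t)$. So the conditionally independent times $T_i$ have no finite atoms, and almost surely no two copies complete together. Apply Lemma~\ref{lem:compare} with the $\Pi_1$-$\Pi_2$ system as the primed system. \qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:converse}:}
We first study an experiment with two new jobs of class $S$ and no arrivals. Service is given at unit rate in three successive windows, of lengths $\ell=(a,y,x)$, by one server per window. Let $P^{\mathrm{FCFS}}(\ell)$ and $P^{\mathrm{ROS}}(\ell)$ be the probabilities that both jobs are finished at the end. We look for a set $\Lambda\subset(0,\infty)^3$ of positive Lebesgue measure on which $P^{\mathrm{FCFS}}>P^{\mathrm{ROS}}$.

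Call the job selected in the first window $A$, and the other one $B$. If $A$ finishes in that window, the two policies behave alike. Otherwise the second window starts with $A$ under FCFS, and with $A$ or $B$, equally likely, under ROS.

\emph{Case (a).} The windows belong to servers $1,2,1$. Suppose that $A$ survives the first window, which has probability $\bar F(a)$. The number of jobs finished by server~2 has the same law for both orders. If it finishes none or both, its order does not affect the outcome. It finishes exactly one with probability $\Prob(X\le y<X+X')$. In that case server~1 starts a new copy if $A$ has left, and resumes its copy of $A$ if $B$ has left. Hence
\[
P^{\mathrm{FCFS}}(\ell)-P^{\mathrm{ROS}}(\ell)=\tfrac12\,\Prob(X\le y<X+X')\,\big(\bar F(a+x)-\bar F(a)\bar F(x)\big).
\]
The last factor is positive for some $a,x>0$. The probability is positive for some $y>0$, since its integral over $y$ is $\E X$. By right-continuity the product is positive on a box $\Lambda$.

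\emph{Case (b).} The windows belong to servers $1,2,3$, and we take $x<a$. Let $X_A,X_B$ be the sizes. If $X_A>a$, then server~3 cannot finish $A$. If server~2 then starts with $B$, both jobs finish exactly when $X_A+X_B\le y$. If it starts with $A$, they finish exactly when $X_A+X_B\le y$, or $X_A\le y$ and $X_B\le x$. Hence
\[
P^{\mathrm{FCFS}}(\ell)-P^{\mathrm{ROS}}(\ell)=\tfrac12\,\Prob(a<X_A\le y<X_A+X_B,\ X_B\le x).
\]
Choose $0<u<v$ in the support of $F$, and let $\Lambda=\{\ell:u<x<a<v<y<u+v\}$. For $\ell\in\Lambda$ the event contains a neighbourhood of $(X_A,X_B)=(v,u)$, so it has positive probability.

\emph{Embedding in the Poisson model.} Give each dedicated class the rate $1/(2\E X)$, and class $S$ the rate $\varepsilon$. Under LRF the dedicated classes are independent stable $M/G/1$ queues. Their queue-length processes have the same law under FCFS and ROS, and do not depend on class $S$. Server $s$ is available to class $S$ exactly in the idle periods of queue $s$. Let $E_0$ be the event that
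\begin{itemize}
\item every initial idle period ends before time $1$, and every first busy period ends after time $2$;
\item the next three idle periods, over all servers, belong to the servers prescribed above and have lengths $\ell\in\Lambda$, and each ends before another idle period begins.
\end{itemize}
Idle and busy periods are independent, the former exponential and the latter finite with unbounded support. Choosing the relevant busy periods successively long enough shows that $\Prob(E_0)>0$. On $E_0$, let $T<\infty$ be the end of the third window. Put
\[
E_1=E_0\cap\{N_S=0\text{ on }[0,1]\},\qquad E_2=E_1\cap\{N_S(2)=2\}.
\]
Given $E_2$, the law of $(\ell,T)$ is its law given $E_0$, which does not depend on $\varepsilon$. The conditional probability of a class-$S$ arrival in $(2,T]$ thus tends to zero with $\varepsilon$. For each policy $\pi$ it follows that $\Prob(N_S^\pi(T)=0\mid E_2)\to\E(P^\pi(\ell)\mid E_0)$. So for small $\varepsilon$,
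\begin{equation}\label{eq:wrong}
\Prob(N_S^{\mathrm{LRF}\text{-}\mathrm{ROS}}(T)=0\mid E_2)<\Prob(N_S^{\mathrm{LRF}\text{-}\mathrm{FCFS}}(T)=0\mid E_2).
\end{equation}

Suppose that a coupling with $\vec N^{\mathrm{LRF}\text{-}\mathrm{ROS}}\le\vec N^{\mathrm{LRF}\text{-}\mathrm{FCFS}}$ exists. Ordered random variables with the same law are almost surely equal. Hence the dedicated coordinates coincide in the two systems, and so do $E_0$ and $T$. The two versions of $E_1$ are then nested and both have probability $\Prob(E_0)e^{-\varepsilon}$, so they coincide. On $E_1$ the two variables $N_S(2)$ are ordered and both Poisson with mean $\varepsilon$, so the two versions of $E_2$ coincide. The ordering at time $T$ now contradicts \eqref{eq:wrong}. \qed

\bigskip
In the next two proofs we use the following formula \cite[Chapter~32]{HB}. Consider a stable preemptive-resume $M/G/1$ priority queue with classes $1,2,\dots$ in decreasing priority, arrival rates $\lambda_i$ and service times $B_i$. With $\sigma_k=\sum_{i\le k}\lambda_i\E B_i$, the mean number of class-$k$ jobs is
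\begin{equation}\label{eq:prio}
\frac{\lambda_k\E B_k}{1-\sigma_{k-1}}+\frac{\lambda_k\sum_{i\le k}\lambda_i\E B_i^2}{2(1-\sigma_{k-1})(1-\sigma_k)} .
\end{equation}

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:mrf}:}
(a) Assign i.i.d.\ sizes $X_1,X_2,\dots$ to the class-$\{s\}$ jobs in order of selection. Let $t_j$ and $d_j$ be the $j$th arrival and departure times of this class. Then $d_j\ge\max(d_{j-1},t_j)+X_j/\mu_s$. So $N_{\{s\}}$ dominates the queue length of an isolated $M/G/1$ queue. The long-run means of these queues add up to $L$.

(b) List the classes in MRF order, so that the dedicated ones come last. Define an auxiliary FCFS system with the same arrivals and sizes. In it, a class has all its servers when no earlier \emph{redundant} class is present anywhere in the system, and none otherwise.

Every job leaves the MRF-FCFS system no later than the auxiliary system. To see this, assume it for the classes before $c$. A class that outranks $c$ at one of its servers is earlier and redundant. So whenever class $c$ may be served in the auxiliary system, all its servers are available to it in the real one. Under FCFS a job becomes eligible at the later of its arrival and its predecessor's departure. The completion time of each of its copies is non-decreasing in that instant and non-increasing in the set of available times. Induction over the jobs gives the claim for $c$.

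In the auxiliary system all copies of a job run together. The redundant classes thus form an $M/G/1$ priority queue with the service times $U_c$ of \eqref{eq:U}, and each dedicated class behaves as an additional lowest class of that queue. Let $\mu_*=\min_s\mu_s$. Since $\min(X,X')^2\le XX'$,
\[
\kappa:=\sum_{|c|\ge2}\lambda_c\E U_c\le\frac{\lambda g}{\mu_*},\qquad
\beta:=\frac12\sum_{|c|\ge2}\lambda_c\E U_c^2\le\frac{\lambda}{2\mu_*^2}.
\]
Take $g_0=\mu_*(1-\max_s\rho_s)/(2\lambda)$. For $g\le g_0$ we have $\kappa\le(1-\max_s\rho_s)/2$, and \eqref{eq:prio} gives
\[
\bar N^{\mathrm{MRF}\text{-}\mathrm{FCFS}}\le\frac{\kappa}{1-\kappa}+\frac{\lambda\beta}{(1-\kappa)^2}
+\sum_{s\in S}\Big(\frac{\rho_s}{1-\kappa}+\frac{\lambda_{\{s\}}\beta+m\rho_s^2}{(1-\kappa)(1-\kappa-\rho_s)}\Big).
\]
The terms without $m$ are bounded by a constant. The coefficient of $m$ exceeds that in $L$ by at most a constant times $\kappa$. So the right side is at most $L+C_1(1+gm)$, with $C_1$ independent of $F$.

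We have $\int_0^\infty\bar F(x)^2dx=g$ and $\int_0^\infty x\bar F(x)\,dx=m$. By the Cauchy--Schwarz inequality,
\[
1=\int_0^{2m}\bar F(x)\,dx+\int_{2m}^\infty\bar F(x)\,dx\le\sqrt{2mg}+\tfrac12 .
\]
Hence $gm\ge1/8$, which gives the first bound in (b). If some $\rho_s$ is positive, then $m\le L/\rho_s^2$, which gives the second after enlarging $C$.

(c) Let $V_s(t)$ be the unfinished class-$\{s\}$ work, measured in units of time. Under LRF these are independent $M/G/1$ workloads, independent of the class-$c$ arrivals. A class-$c$ job arriving at time $t-x$ is still present at time $t$ if $V_s(t-x)>x$ for all $s\in c$. Thus
\[
\E N_c(t)\ge\lambda_c\int_0^t\prod_{s\in c}\Prob(V_s(t-x)>x)\,dx .
\]
The workload converges in law to its stationary version, which is at least the residual service time of the job in service. That residual exceeds $x$ with probability $\rho_s\E(X-\mu_sx)^+$. Apply Fatou's lemma and add the bound of (a) for the dedicated classes. \qed

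\bigskip
\noindent\textbf{Proof of Proposition~\ref{prop:lrf}:}
Consider the $M/G/1$ queue that serves all the copies sent to server~2 in full. Its load is $\rho=u+v<1$, and its workload dominates that of server~2. Every job has a copy at server~2, so the redundancy system is empty whenever this queue is. The busy cycles of this queue are therefore regeneration cycles for every $\varepsilon$.

Let a busy period have length $B$ and contain $n$ jobs. The area under $N(t)$ in the cycle is at most $nB$, which is integrable because $m<\infty$. Once $\varepsilon B$ is less than every size sent to server~1 in the cycle, that server completes nothing. With the same randomization at server~2, the area then equals its value for $\varepsilon=0$. By dominated convergence, both means converge to their values at $\varepsilon=0$.

At $\varepsilon=0$ we have a two-class priority queue, whose queue lengths do not depend in law on $\Pi_2$. If the high-priority class has rate $h\in\{u,v\}$, the two terms \eqref{eq:prio} sum to
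\[
\frac{m\rho}{1-\rho}+(1-m)\Big(\rho+\frac{uv}{1-h}\Big).
\]
LRF corresponds to $h=u$ and MRF to $h=v$. Subtraction gives the result. \qed

\subsection*{B: Proof of Section 5}

\noindent\textbf{Proof of Proposition~\ref{prop:single}:}
Let $A$ and $B$ be the numbers of jobs of classes $\{1,2\}$ and $\{2,3\}$, and let $\lambda_A,\lambda_B$ be their arrival rates.

\emph{FCFS.} Every set of classes has an arrival rate below the total capacity of its servers. By \cite{G16,BC}, the list $(c_1,\dots,c_n)$ of the classes of the jobs present, oldest first, then has stationary probability proportional to $\prod_{i}\lambda_{c_i}/\mu(c_1\cup\dots\cup c_i)$, where $\mu(\cdot)$ is the total capacity. Splitting each list at its first change of class gives the normalizing constant
\[
H=1+x+y+\frac{x\lambda_B+y\lambda_A}{\nu+2-\lambda_A-\lambda_B},\qquad
x=\frac{\lambda_A}{\nu+1-\lambda_A},\quad y=\frac{\lambda_B}{2-\lambda_B}.
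\]
At $\lambda_A=\nu$ and $\lambda_B=1/2$ we find $H=(14\nu+12)/9$ and $\partial H/\partial\lambda_A=(46\nu+42)/27$. Therefore
\[
\E A=\frac{\lambda_A}{H}\frac{\partial H}{\partial\lambda_A}=\nu\,\frac{23\nu+21}{21\nu+18}\ge\frac{23}{21}\,\nu .
\]

\emph{ROS.} Let $J$ indicate that server~2 holds a class-$\{2,3\}$ job. Let $Z$ indicate that servers 1 and 2 hold the same job, and $Z'$ that servers 2 and 3 do. Then $(A,B,J,Z,Z')$ is a Markov chain with bounded rates, irreducible on the states reachable from the empty one. Write $\mathcal G$ for its generator.

When $A>0$, it decreases at rate $\nu+1-J$. When $B>0$, it decreases at rate at least $1$. Hence
\begin{equation}\label{eq:sq}
\mathcal G(A^2)\le-2A+2AJ+2\nu+1,\qquad\mathcal G(B^2)\le-B+\tfrac32 .
\end{equation}
Next consider $AJ$. Arrivals, together with departures of jobs not held by server~2, contribute $\nu J\ind_{\{A=0\}}$ to its drift. A job held by server~2 leaves at a rate between $1$ and $2+\nu Z$. If $A',B'$ jobs then remain, the new value of $AJ$ has mean $A'B'/(A'+B')\le B$, read as zero when no job remains. Thus
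\[
\mathcal G(AJ)\le-AJ+\nu\ind_{\{A=0\}}+(2+\nu Z)B .
\]
For $V=A^2+2AJ$ we obtain
\begin{equation}\label{eq:V}
\mathcal GV\le-2A+2\nu+1+2\nu\ind_{\{A=0\}}+2(2+\nu Z)B .
\end{equation}
By \eqref{eq:sq} and \eqref{eq:V}, the drift of $V+(2\nu+5)B^2$ is at most $-2A-B$ plus a constant. By Foster's criterion the chain is positive recurrent, and from now on we take it to be stationary.

Comparing $A$ with an $M/M/1$ queue of service rate $\nu+1$, and $B$ with one of service rate $1$, gives
\begin{equation}\label{eq:geo}
\Prob(A\le k)\le\frac{k+1}{\nu+1}\quad(k=0,1,\dots),\qquad\E B\le1,\qquad\E B^2\le3 .
\end{equation}
Fix an integer $k\ge1$. A job shared by servers 1 and 2 leaves at rate $\nu+1$. If $A>k$, these servers make new selections only at departures, which occur at rate at most $\nu+2$. After such a selection they hold the same job with probability at most $1/k$. In every state the total transition rate is at most $2\nu+3$. Therefore
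\[
\mathcal GZ\le-(\nu+1)Z+\frac{\nu+2}{k}+(2\nu+3)\ind_{\{A\le k\}} .
\]
Since $Z$ is bounded, $\E\,\mathcal GZ=0$, and \eqref{eq:geo} yields $\E Z\le2/k+3(k+1)/(\nu+1)$. The choice $k=\lceil\sqrt\nu\rceil$ shows that $\E Z\to0$.

Finally, if $\mathcal GV\le-f+h$ with $V,f,h\ge0$, then $\E f\le\E h$ in stationarity \cite{GZ}. Applying this to \eqref{eq:V}, and using \eqref{eq:geo} and the Cauchy--Schwarz inequality, we get
\[
\E A\le\nu+\tfrac12+\nu\Prob(A=0)+2\E B+\nu\E(ZB)\le\nu+\tfrac72+\nu\sqrt{3\,\E Z}=\nu+o(\nu).
\]
Together with $\E B\le1$, this completes the proof. \qed

\end{document}
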